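# A One-Multiplier Proof of Exponential Stability for a Heat and Piezoelectric Beam Interaction under Static or Hybrid Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heat-conducting rod is joined to a magnetizable piezoelectric beam whose far end carries two feedback controllers. Özer, Khalilullah and Rasaq showed that the energy decays exponentially, at an explicit rate, in two cases. In the first, both controllers are static with positive gains. In the second, the electrical controller is replaced by a strictly positive real dynamic controller with positive feedthrough. Their Lyapunov function adds three auxiliary functionals to the energy. This note shows that one is enough. The classical multiplier $x$ vanishes at the joint, so it produces an exact identity with no interface term and no interior cross term. Both decay theorems follow with their original constants, and the rate improves. The original hybrid theorem contains one undefined constant, and we determine exactly the values of it for which that theorem holds.

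## I. Introduction

Piezoelectric beams convert mechanical strain into electric charge and back, and so serve as actuators, sensors and energy harvesters. When magnetic effects are kept in the model, the displacement and the charge obey two coupled wave equations. Electrical feedback alone then fails to give exponential decay for almost all material parameters [2]. With two boundary controllers the beam is exponentially stable, with an explicit rate [3].

Joining a wave equation to a heat equation gives a simple model of fluid-structure interaction. Thermal dissipation alone yields only polynomial decay [4], and boundary feedback on the wave component restores exponential decay [5], [6]. The interaction of a heat rod with a magnetizable piezoelectric beam was introduced and stabilized by Özer, Khalilullah and Rasaq [1]. The same closed loops are studied further in [7], [8], and a version with internal fractional damping is treated in [9].

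### A. The Coupled PDE System

Let $l_1,l_2,\kappa,\rho,\mu,\alpha_1,\beta,\gamma$ be positive constants, and set

$$
\alpha=\alpha_1+\gamma^2\beta,\qquad
R=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad
A=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix}.
$$

The temperature $z$ of the rod, the longitudinal displacement $v$ of the beam and the charge $p$ satisfy

$$
\begin{cases}
z_t=\kappa z_{xx}, & x\in(-l_1,0),\\
R\,(v_{tt},p_{tt})^{\rm T}=A\,(v_{xx},p_{xx})^{\rm T}, & x\in(0,l_2),\\
z(-l_1,t)=p(0,t)=0,\quad z(0,t)=v_t(0,t),\\
\kappa z_x(0,t)=(\alpha v_x-\gamma\beta p_x)(0,t),\\
A\,(v_x,p_x)^{\rm T}(l_2,t)=g(t),
\end{cases}\tag{1}
$$

where $g=(g_1,g_2)^{\rm T}$ is the control. All functions are real. Complex solutions are covered by taking real and imaginary parts.

### B. First-order Form

With $u=(v_x,p_x)^{\rm T}$ and $w=(v_t,p_t)^{\rm T}$, the system becomes

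$$
\begin{cases}
z_t=\kappa z_{xx},\qquad u_t=w_x,\qquad Rw_t=Au_x,\\
z(-l_1,t)=w_2(0,t)=0,\qquad z(0,t)=w_1(0,t),\\
\kappa z_x(0,t)=(Au)_1(0,t),\qquad Au(l_2,t)=g(t).
\end{cases}\tag{2}
$$

Write $y(t)=w(l_2,t)$ for the measured output and $\|\cdot\|$ for the norm of $L^2(-l_1,0)$. The energy density of the beam and the total energy are

$$
e=\tfrac12\,(w\cdot Rw+u\cdot Au)=\tfrac12\left(\rho w_1^2+\mu w_2^2+\alpha_1u_1^2+\beta(u_2-\gamma u_1)^2\right),
$$

$$
E(t)=\tfrac12\|z\|^2+\int_0^{l_2}e\,dx .
$$

### C. Static and Hybrid Controllers

**Static feedback.** For $\xi_1,\xi_2>0$,

$$
g_1=-\xi_1y_1,\qquad g_2=-\xi_2y_2. \tag{3}
$$

**Hybrid feedback.** For $\xi_1,d>0$, $A_c\in\mathbb R^{n\times n}$ and $b,c\in\mathbb R^n$,

$$
g_1=-\xi_1y_1,\qquad g_2=-c\cdot q-d\,y_2,\qquad \dot q=A_cq+b\,y_2. \tag{4}
$$

As in [1], which follows [10], $A_c$ is Hurwitz, $(A_c,b,c)$ is controllable and observable, and for some $\Gamma\in[0,d]$,

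$$
d+\operatorname{Re}\,c^{\rm T}(isI-A_c)^{-1}b>\Gamma\qquad\text{for all } s\in\mathbb R .
$$

The left side is continuous and tends to $d>0$ as $|s|\to\infty$, so one can always choose $0<\Gamma<d$. The Meyer–Kalman–Yakubovich lemma [11, Sec. 3.5] then states that for every symmetric $Q>0$ there are a symmetric $P>0$, a vector $h$ and a number $\Delta>0$ with

$$
A_c^{\rm T}P+PA_c=-hh^{\rm T}-\Delta Q,\qquad Pb-c=\sqrt{2(d-\Gamma)}\,h. \tag{5}
$$

Fix any such data satisfying (5), with $0<\Gamma\le d$. (The hybrid theorem of [1] also requires $\Gamma>0$.) The hybrid energy is

$$
E_{\rm hyb}=E+S,\qquad S=\tfrac12\,q\cdot Pq .
$$

The energy space consists of the states $(z,u,w)$ with components in $L^2$, together with $q\in\mathbb R^n$ in the hybrid case. Its squared norm is twice the energy.

**Theorem 1.** *Each closed loop generates a contraction semigroup on its energy space. The domain of the generator consists of the states with $z\in H^2$ and $u,w\in H^1$ that satisfy the boundary conditions.*

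The short proof is in the Appendix. By density, it suffices to prove energy estimates for classical solutions, that is, those starting in this domain.

### D. Contribution of This Note

The proof in [1] adds three functionals to $E$:

1. a momentum weighted by $x$;
2. an energy-type integral over the beam, weighted by $l_2-x$;
3. a multiple of the thermal energy.

The second creates an interface term, which the third must cancel, and interior cross terms, which the first must absorb. The thermal dissipation already present in $\dot E$ is dropped at the last step.

We keep that dissipation, which controls the rod by Poincaré's inequality. The second and third functionals then become unnecessary, and so do their estimates and the balancing of their weights. What remains is one identity and two pointwise inequalities, shared by both controllers. No lemma of [1] is used.

The tools are classical. Perturbing the energy by a multiplier term is the method of Komornik and Zuazua [12], and a Lyapunov argument of this type is used for the beam alone in [3]. The closest argument is Augner's [13, Theorem 5.1], which treats first-order port-Hamiltonian systems, without a heat component, by a weight vanishing at the undamped end. Passive dynamic controllers for such systems are treated in [13], [14]. What is offered here is the observation that this one multiplier proves both theorems of [1], constants included. The full texts of [7], [8] were not available to us, so the detailed comparison is with [1].

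## II. Exponential Stability under Static Feedback

For $\varepsilon\ge0$, define the Lyapunov function

$$
L(t)=E(t)+\varepsilon\int_0^{l_2}x\;w\cdot Ru\,dx .
$$

**Lemma 2.** *Along classical solutions of (2), for either controller,*

$$
\dot L=-\kappa\|z_x\|^2-\varepsilon\int_0^{l_2}e\,dx+y\cdot g+\varepsilon l_2\,e(l_2,t). \tag{6}
$$

*Proof.* Since $R$ and $A$ are symmetric, (2) gives

$$
e_t=w\cdot Au_x+w_x\cdot Au=(w\cdot Au)_x,\qquad
(w\cdot Ru)_t=u\cdot Au_x+w\cdot Rw_x=e_x .
$$

Hence

$$
(e+\varepsilon x\,w\cdot Ru)_t=(w\cdot Au+\varepsilon xe)_x-\varepsilon e,\qquad
(\tfrac12z^2)_t=(\kappa zz_x)_x-\kappa z_x^2 .
$$

Integrate these over the beam and the rod, respectively, and add. The flux at $x=-l_1$ is zero. At $x=0$ the two fluxes cancel, because $xe=0$ and $w\cdot Au=\kappa zz_x$ there. The flux at $x=l_2$ is $y\cdot g+\varepsilon l_2e(l_2,t)$. ∎

Two material constants enter the estimates:

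$$
\tau=\max\left(\sqrt{\frac{\rho}{\alpha_1}},\sqrt{\frac{\mu}{\beta}}\right)+\gamma\sqrt{\frac{\mu}{\alpha_1}},\qquad
\nu=\frac{2\gamma^2}{\alpha_1}+\frac1\beta=\frac{\alpha+\gamma^2\beta}{\alpha_1\beta}.
$$

**Lemma 3.** *One has $|w\cdot Ru|\le\tau e$ pointwise, and*

$$
2e(l_2,t)\le\rho y_1^2+\frac{2}{\alpha_1}g_1^2+\mu y_2^2+\nu g_2^2 .
$$

*Proof.* Put $\phi=(\sqrt\rho\,w_1,\sqrt\mu\,w_2)$ and $\psi=(\sqrt{\alpha_1}\,u_1,\sqrt\beta\,(u_2-\gamma u_1))$, so that $2e=|\phi|^2+|\psi|^2$. Then

$$
|w\cdot Ru|=\left|\sqrt{\tfrac{\rho}{\alpha_1}}\,\phi_1\psi_1+\sqrt{\tfrac{\mu}{\beta}}\,\phi_2\psi_2+\gamma\sqrt{\tfrac{\mu}{\alpha_1}}\,\phi_2\psi_1\right|\le\tau|\phi||\psi|\le\tau e .
$$

At $x=l_2$, the condition $Au=g$ reads $\psi=\big((g_1+\gamma g_2)/\sqrt{\alpha_1},\;g_2/\sqrt\beta\big)$. Now use $(g_1+\gamma g_2)^2\le2g_1^2+2\gamma^2g_2^2$. ∎

For both controllers, we take $\varepsilon,r>0$ with

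$$
\theta:=\varepsilon l_2\tau<1,\qquad
\varepsilon l_2\Big(\rho+\frac{2\xi_1^2}{\alpha_1}\Big)\le2\xi_1,\qquad
r\le\min\Big(\varepsilon,\frac{4\kappa}{l_1^2}\Big). \tag{7}
$$

**Theorem 4.** *Suppose that (7) holds and $\varepsilon l_2(\mu+\nu\xi_2^2)\le2\xi_2$. Then every finite-energy solution of (2), (3) satisfies*

$$
E(t)\le\frac{1+\theta}{1-\theta}\,\exp\Big(-\frac{rt}{1+\theta}\Big)E(0),\qquad t\ge0. \tag{8}
$$

*Proof.* Since $z(-l_1,t)=0$, we have $z^2\le(x+l_1)\|z_x\|^2$, and so $\|z\|^2\le\frac12l_1^2\|z_x\|^2$. The first two terms on the right of (6) therefore sum to at most $-rE$. Bound $e(l_2,t)$ by Lemma 3 and insert $g_1=-\xi_1y_1$. By (7), the resulting coefficient of $y_1^2$ is nonpositive, which leaves

$$
\dot L\le-rE+y_2g_2+\frac{\varepsilon l_2}{2}\,(\mu y_2^2+\nu g_2^2). \tag{9}
$$

For $g_2=-\xi_2y_2$, the hypothesis on $\xi_2$ gives $\dot L\le-rE$. Lemma 3 also gives $|L-E|\le\theta E$. Thus $\dot L\le-rL/(1+\theta)$, and

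$$
(1-\theta)E(t)\le L(t)\le\exp\Big(-\frac{rt}{1+\theta}\Big)(1+\theta)E(0). \qquad ∎
$$

All sufficiently small $\varepsilon$ satisfy the hypotheses, so the static loop is exponentially stable for all positive gains.

## III. Exponential Stability under Hybrid Feedback

Inequality (9) was derived without using the law for $g_2$. It only remains to add the energy balance of the controller, which is the standard consequence of (5).

**Lemma 5.** *For the controller (4),*

$$
\dot S+y_2g_2\le-\Gamma y_2^2-\frac\Delta2\,q\cdot Qq .
$$

*Proof.* By (4) and (5),

$$
\begin{aligned}
\dot S+y_2g_2&=q\cdot PA_cq+y_2\,(Pb-c)\cdot q-d\,y_2^2\\
&=-\tfrac12\big(h\cdot q-\sqrt{2(d-\Gamma)}\,y_2\big)^2-\Gamma y_2^2-\tfrac\Delta2\,q\cdot Qq. \qquad ∎
\end{aligned}
$$

**Theorem 6.** *Suppose that (5) and (7) hold, and that*

$$
\varepsilon l_2(\mu+2\nu d^2)\le2\Gamma,\qquad 2\varepsilon l_2\nu|c|^2I+rP\le\Delta Q, \tag{10}
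$$

*the latter in the sense of quadratic forms. Then every finite-energy solution of (2), (4) satisfies (8) with $E_{\rm hyb}$ in place of $E$.*

*Proof.* Add $\dot S$ to (9), and use Lemma 5 and $g_2^2\le2d^2y_2^2+2|c|^2|q|^2$:

$$
\dot L+\dot S\le-rE-\Big[\Gamma-\frac{\varepsilon l_2}{2}(\mu+2\nu d^2)\Big]y_2^2-\frac12\,q\cdot\big(\Delta Q-2\varepsilon l_2\nu|c|^2I\big)q .
$$

By (10), the right side is at most $-rE-rS=-rE_{\rm hyb}$. Since $|L+S-E_{\rm hyb}|\le\theta E_{\rm hyb}$, the proof ends as for Theorem 4. ∎

Because $\Gamma>0$ and $\Delta Q>0$, conditions (7) and (10) hold whenever $0<r\le\varepsilon$ and $\varepsilon$ is small enough. So every hybrid loop of Section I-C is exponentially stable.

## IV. Recovery of the Original Constants

For arbitrary $b_1>0$, the constants of [1] are, in the present notation,

$$
a_1=2b_1\left[\frac{4l_2\kappa}{l_1^2}+\max\left(\sqrt{\frac{\alpha_1}{\rho}}+\frac{\gamma^2\sqrt{\beta\mu}}{\rho},\;2\sqrt{\frac\beta\mu}\right)\right],
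$$

$$
M=a_1l_2\max\left(\tau,\;2,\;\frac{\alpha}{\alpha_1}+\frac{\gamma^2\beta}{2\alpha_1}\right),\qquad
\sigma=\delta(1-M\delta)\,\frac{8b_1l_2\kappa}{l_1^2}.
$$

The hybrid theorem of [1] also involves a constant $k_2$ that is not defined there. We prove that theorem for all $k_2\ge1/(a_1^2l_2)$, and Remark 1 shows that it is false for every smaller $k_2\ge0$.

**Corollary 7** (Theorems 5 and 8 of [1]). *Let $0<\delta<1/M$ and $\delta a_1l_2<2\xi_1/(\rho+2\xi_1^2/\alpha_1)$.*

*(i) If $\delta a_1l_2<2\xi_2/(\mu+\nu\xi_2^2)$, then every finite-energy solution of (2), (3) satisfies*

$$
E(t)\le\frac{1+M\delta}{1-M\delta}\,\exp(-\sigma t)\,E(0),\qquad t\ge0. \tag{11}
$$

*(ii) Let $k_2\ge1/(a_1^2l_2)$. If $\delta a_1l_2<2\Gamma/(\mu+2\nu d^2)$ and*

$$
\delta a_1l_2<\frac{\Delta\,q\cdot Qq}{2\nu|c|^2|q|^2+\dfrac{8a_1b_1l_2k_2\kappa}{l_1^2}\,q\cdot Pq}\qquad\text{for all }q\ne0, \tag{12}
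$$

*then every finite-energy solution of (2), (4) satisfies (11) with $E_{\rm hyb}$ in place of $E$.*

*Proof.* Take $\varepsilon=\delta a_1$ and $r=8\delta b_1l_2\kappa/l_1^2$. Then $\theta\le M\delta<1$, and $r<\varepsilon$ by the definition of $a_1$. From $a_1\ge4b_1\sqrt{\beta/\mu}$ and $\tau\ge\sqrt{\mu/\beta}$ we get $M\ge4b_1l_2$, so $r\le2M\delta\kappa/l_1^2<2\kappa/l_1^2$. Hence (7) holds.

With $k=k_2a_1^2l_2$, condition (12) reads

$$
2\varepsilon l_2\nu|c|^2I+krP<\Delta Q. \tag{13}
$$

For $k\ge1$ this gives the matrix inequality in (10). The remaining hypotheses of Theorems 4 and 6 are assumed directly. Finally, (8) implies (11), because $\theta\le M\delta$ and $r/(1+\theta)>(1-M\delta)r=\sigma$. ∎

**Remark 1** (the range of $k_2$ is exact). Let $0\le k<1$, and keep $\varepsilon$ and $r$ as in the last proof. Fix $\xi_1>0$ and $0<\Gamma<d$. Take $\delta$ so small that $k<1-M\delta$ and the conditions on $\delta$ in (ii) other than (12) hold. Choose $a$ with $kr<2a<\sigma$, and consider the scalar controller

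$$
A_c=-a,\qquad b=c=s>0,\qquad P=Q=1,\qquad h=0,\qquad \Delta=2a .
$$

It meets all assumptions of Section I-C, and (13) holds for all small $s$. Lemma 2 with $\varepsilon=0$ and Lemma 5 give $\Gamma\int_0^\infty y_2^2\,dt\le E_{\rm hyb}(0)$. By variation of constants and the Cauchy–Schwarz inequality,

$$
|q(t)-\exp(-at)\,q(0)|\le s\sqrt{E_{\rm hyb}(0)/(2a\Gamma)},
$$

and this extends by density to all finite-energy solutions. Start from $z=u=w=0$ and $q=1$, and let $s\to0$. The conclusion of (ii) would give

$$
\exp(-2at)\le\frac{1+M\delta}{1-M\delta}\exp(-\sigma t)\qquad\text{for all }t\ge0,
$$

which contradicts $2a<\sigma$.

## V. Conclusion and Future Work

Both stabilization theorems of [1] follow from identity (6). The rod enters through two facts only: it exchanges energy with the beam without creating any, and its dissipation dominates its own energy. The multiplier never has to estimate a trace at the joint. A natural next step is to see how far the same observation shortens the uniform stability proofs for finite-difference models [5], [7].

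## Appendix: Proof of Theorem 1

We treat the hybrid loop. For the static loop, omit $q$ and put $d=\xi_2$. On the stated domain, let

$$
\mathcal A(z,u,w,q)=\big(\kappa z'',\;w',\;R^{-1}Au',\;A_cq+b\,w_2(l_2)\big).
$$

The computations in Lemma 2 (with $\varepsilon=0$) and Lemma 5 apply to any $X$ in the domain, with $\mathcal AX$ in place of $\dot X$. They give $\langle\mathcal AX,X\rangle\le0$.

To solve $X-\mathcal AX=f$, we count dimensions, as in [13, Lemma 3.7]. Since $A_c$ is Hurwitz, the last equation determines $q$ from $w_2(l_2)$ and $f$. The other equations are linear ODEs with constant coefficients. Their solutions, with $z\in H^2$ and $u,w\in H^1$, form an affine space of dimension $2+4=6$. The six boundary conditions in (2) therefore form a square linear system.

For $f=0$, any solution satisfies $\langle X,X\rangle=\langle\mathcal AX,X\rangle\le0$ and so vanishes. The square system is thus invertible, and $I-\mathcal A$ is onto. By the Lumer–Phillips theorem [15, Ch. 1, Theorems 4.3 and 4.6], a dissipative operator on a Hilbert space with this property is densely defined and generates a contraction semigroup. ∎
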